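# The Cost of Joint Anchor Graph Learning in Semi-Supervised Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FSSMSC method of Ling, Bao, Song and Shi learns an anchor graph together with an embedding of its landmarks, at a cost per iteration linear in the number $n$ of data points. We determine what it costs to solve their model with a global guarantee. Let $m$ and $k$ be the numbers of landmarks and classes, and fix the penalty parameters. Under the Exponential Time Hypothesis, for $k\ge3$ and sufficiently large $m\ge4k$, approximating the optimal value within additive error $\delta=1/n$ requires time $n^{\Omega(mk)}$. So does reproducing two thirds of the labels of some $\delta$-optimal solution. The hard data sets are tightly clustered, have one label per class, and have the exact $k$-means centers as landmarks. The exponent is optimal up to a constant factor: we give an algorithm with running time $(n/\delta)^{O(mk)}$. This improves to $n(m\log n/\delta)^{O(mk)}$ when a minimizer has all landmark degrees at most $n/2$, as on the hard data sets.

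## 1 Introduction

Graph-based semi-supervised learning becomes expensive when the graph joins all pairs of data points. Anchor graphs avoid this cost by representing each point through a small set of landmarks [2, 3, 4]. The traditional procedure has two stages: the graph is built from the features, and labels are then propagated on it.

Ling, Bao, Song and Shi [1] merge the two stages into one optimization model, FSSMSC. Each iteration of their solver takes time linear in $n$. Under conditions on the penalty and the step sizes, they prove that the augmented Lagrangian decreases and that the difference between successive anchor graphs tends to zero.

These results leave the quality of the output open. The two-stage version can be solved globally in time polynomial in $m$, since it consists of $n$ convex quadratic programs and one trace ratio problem. We ask whether any scalable algorithm can offer a similar guarantee for the joint model.

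The obstruction comes from points that have a whole segment of equally good sparse codes. The joint model selects the endpoint that best suits the embedding $A$, which subtracts the absolute value of a linear function of $A^\top A$ from the graph energy. We show that sums of such terms can impose arbitrary discrete constraints along the rows and columns of an array of $\Theta(mk)$ entries of $A^\top A$.

The contributions are the following.

- Under the Exponential Time Hypothesis (ETH), for $k\ge3$ and large $m\ge4k$, both the optimal value and the labels of a near-optimal solution require time $n^{\Omega(mk)}$ at inverse polynomial accuracy. When $m$ is part of the input, both tasks are NP-hard for three classes (Theorem 1).
- In the same range, and without any hypothesis, the model can have $n^{\Omega(mk)}$ local minima (Theorem 2).
- An approximation scheme matches the exponent. For fixed $m$, $k$ and accuracy, it runs in nearly linear time if a minimizer has degrees at most $n/2$ (Theorem 3).

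**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, $e_a$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Projectors are orthogonal. We set $D_q=\operatorname{diag}(q)$ and $\operatorname{Lap}(W)=\operatorname{diag}(W\mathbf 1)-W$.

## 2 Related Work

### 2.1 Anchor Graph Learning

Anchor graph regularization was introduced in [2]. The landmark graph $ZZ^\top$ is used in [3], and landmark-based multi-view subspace clustering is developed in [4]. For a fixed graph, the embedding step of [1] is a trace ratio problem, which is solved globally by a sequence of eigenvalue computations [5].

We know of no earlier lower bound or worst-case approximation guarantee for the joint model. This paper supplies both.

### 2.2 Complexity of Subspace Optimization

Lai, Lim and Ye [6] prove that quadratic optimization over the Grassmannian is NP-hard. For PCA with outliers in dimension $d$, Fomin et al. [7] give an $n^{O(d^2)}$ algorithm and exclude time $f(d)n^{o(d)}$ under ETH. These results concern different objectives and do not apply to FSSMSC.

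Our combinatorial step follows Marx [8] and Curticapean et al. [9], who route a sparse instance through a small pattern graph. We use the classical three-stage routing argument [10]. The convexity of $t^2-\operatorname{dist}(t,\Gamma)^2$ is a standard tool [11], and our algorithm uses the familiar trimming of a dynamic program [12]. The main new step is to realize the constraints inside a normalized anchor graph Laplacian by choosing only the data.

## 3 Methodology

| Notation | Description |
|---|---|
| $n,m,k$ | Numbers of points, landmarks and classes |
| $X\in\mathbb R^{d\times n}$, $U\in\mathbb R^{d\times m}$ | Data and landmarks, with all views stacked |
| $Z\in[0,1]^{m\times n}$ | Anchor graph, with columns $z_j$ |
| $w=ZZ^\top\mathbf 1$ | Landmark degrees |
| $A\in\mathbb R^{k\times m}$, $P=A^\top A$ | Embedding and its projector |

### 3.1 The Unified Optimization Model

Assume that $2\le k<m\le n$ and that every class has a labeled point. Put
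$$\varphi(Z)=\sum_j\varphi_j(z_j),\qquad \varphi_j(z)=\tfrac12\|x_j-Uz\|^2+\lambda_Z\mathbf 1^\top z .$$
Let $\phi_{\mathcal M}$ and $\phi_{\mathcal C}$ be the averages of $\frac12\|A(z_i-z_j)\|^2$ over the ordered pairs of labeled points with equal and with different labels, respectively. The problem solved in [1] is to minimize
$$J(A,Z,q)=\varphi(Z)+\beta\,\frac{k-\|AD_q^{-1/2}Z\|^2+\lambda_M\phi_{\mathcal M}}{\phi_{\mathcal C}+\epsilon}+\frac{\lambda_0}{2}\|q-w\|^2\tag{1}$$
subject to $AA^\top=I$, $Z\in[0,1]^{m\times n}$ and $q\in[\epsilon_q,n]^m$. The upper bounds $1$ and $n$ are those used in [1]. The parameters $\lambda_Z,\beta,\lambda_M,\lambda_0,\epsilon,\epsilon_q$ are arbitrary fixed positive rationals with $\epsilon_q\le1$.

Let $J^*$ be the minimum. A **$\delta$-solution** is a feasible triple with $J\le J^*+\delta$. Its labeling gives point $j$ the class of a labeled point $i$ that minimizes $\|A(z_j-z_i)\|$.

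### 3.2 Construction of the Hard Data Sets

Let $k\ge3$ and $m\ge\max\{4k,2000\}$. The construction has an integer size parameter $N$. We write $x\lesssim y$ or $x=O_*(y)$ if $\|x\|\le C(mN)^{C'}y$, where $C'$ is absolute and $C$ depends only on the parameters of (1).

**Landmarks.** Set
$$s=\lfloor m/1000\rfloor,\qquad r=\max\{1,\min\{s,\lfloor k/2\rfloor-1\}\},\qquad p=2(2r+s+2).$$
Then $rs\ge10^{-6}mk$ and $6p\le m/20$. The first $6p$ landmarks form $p$ blocks of six. Let $f_b\in\mathbb R^m$ equal $(1,1,1,-1,-1,-1)$ on block $b$ and zero elsewhere. Define
$$F=[f_1,\dots,f_p],\qquad G=I-FF^\top/6,\qquad U=RG,$$
where $R$ is the least positive integer with $\mu:=\lambda_Z/R^2\le1/(20m)$.

If $k\ge4$, split the next $k-2$ landmarks into $r$ groups: $r-1$ pairs and one group of size at least two. Let $P_V$ project onto the vectors that are supported on these landmarks and sum to zero on each group. If $k=3$, let $P_V=0$. In both cases $P_V$ has rank $k-2-r$. The remaining landmarks, at least $0.7m$ in number, are called *idle*.

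Put $\alpha=r+s+1$ and $\omega=r+s+2$. Choose distinct landmarks $\ell_1,\dots,\ell_k$, with $\ell_1$ in block $\alpha$, with $\ell_2,\ell_3$ in block $\omega$, and with the rest in the groups. Let $S$ be the Laplacian of the complete graph on them with edge weights $1/(k(k-1))$. Then $0\le\langle P,S\rangle\le1$ for every projector $P$.

**Tests.** Let $\mathcal Q$ be the set of rank-$r$ projectors $Q$ on $\mathbb R^p$ with $Q\mathbf 1=0$. Each gives a rank-$k$ projector
$$P(Q)=\tfrac1m\mathbf 1\mathbf 1^\top+P_V+\tfrac16F\bar QF^\top,\qquad \bar Q=Q+\tfrac1p\mathbf 1\mathbf 1^\top .$$
A *test* is a triple $(b,y,\Gamma)$ with $1\le b\le p$, $y\in\mathbb Z^p$ and $\emptyset\ne\Gamma\subset\mathbb Z$. A *system* consists of $O_*(1)$ tests whose integers have magnitude $O_*(1)$. Its violation is
$$\operatorname{viol}(Q)=\sum_{(b,y,\Gamma)}\operatorname{dist}\big((Qy)_b,\Gamma\big)^2 .$$

**Lemma 1.** *Given a graph with edge set $E\neq\emptyset$, put $N=3^{6\lceil|E|/(rs)\rceil}$ and $\eta=(100(N+2))^{-2}$. In time polynomial in $m$, $N$ and the size of the graph, one can construct a system with the following properties.*

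1. *Some $Q\in\mathcal Q$ has $\operatorname{viol}(Q)=0$. If the graph is 3-colorable, one such $Q$ has $Q_{\alpha\alpha}=0$.*
2. *If $\operatorname{viol}(Q)\le\eta$, then $1/260\le Q_{\omega\omega}\le1/250$. If in addition the graph is not 3-colorable, then $Q_{\alpha\alpha}\ge1/70$.*

**Probes.** A *probe at landmark $a$* is a vector $\zeta\in[0,1]^m$ with $\|\zeta-e_a\|_1\le1/20$. Define the fiber and the energy of a vector by
$$\mathcal F(\zeta)=(\zeta+\operatorname{range}F)\cap[0,1]^m,$$
$$\mathcal E_P(z)=\langle P,\operatorname{Lap}(zz^\top)\rangle=(\mathbf 1^\top z)\operatorname{diag}(P)^\top z-z^\top Pz .$$
A list of probes defines a function on rank-$k$ projectors,
$$\mathcal R(P)=\frac{\sum_\zeta\min_{z\in\mathcal F(\zeta)}\mathcal E_P(z)}{\langle P,S\rangle+\epsilon}.$$

**Lemma 2.** *Take a system and rationals $\vartheta\in[0,1]$, $\iota\in(0,1]$ with denominators $O_*(1)$. Put $\Psi(Q)=\operatorname{viol}(Q)+\vartheta Q_{\alpha\alpha}$. In time $O_*(1)$ one can construct probes with a common denominator $O_*(1)$, and numbers $\rho\ge0$, $\sigma>0$ with $\rho,1/\sigma\lesssim1$, such that $\Phi=(\mathcal R-\rho)/(2\sigma^2)$ has the following properties.*

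1. *$\Phi(P(Q))\le(\Psi(Q)+\iota)/\epsilon$ for all $Q\in\mathcal Q$.*
2. *For every rank-$k$ projector $P$ there is $Q\in\mathcal Q$ with*
$$\Psi(Q)+\|P-P(Q)\|\le\iota+(1+\epsilon)\max\{\Phi(P),0\}.$$

**Data.** Let $h$ and $g\ge h^3$ be positive integers, and put $x(\zeta)=R(G\zeta+\mu\mathbf 1)$. The labeled point of class $c$ is $x(e_{\ell_c})$. For each probe $\zeta$ of Lemma 2, add $g$ unlabeled copies of $x(\zeta)$. Each of these points is assigned to the landmark of its probe.

Finally, put $\kappa_a=1-\mu/G_{aa}$ and assign $\lceil gh/\kappa_a^2\rceil$ identical unlabeled *core points* to landmark $a$. Place them so that the mean of all points assigned to $a$ is $u_a=Ue_a$. Let $\varphi^*=\min\varphi$.

**Lemma 3.** *For all $h$ above a threshold $O_*(1)$, the following hold.*

1. *We have $mgh\le n\le1.01\,mgh$. The landmarks are the unique optimal solution of $k$-means with $m$ centers. The distance from any point to its landmark is at most one tenth of the smallest distance between landmarks.*
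2. *For every $A$ there are feasible $Z,q$ with $J\le\varphi^*+\beta\mathcal R(P)/h+O_*(h^{-2})$.*
3. *If a feasible triple has $J\le\varphi^*+1$, and $\Delta=\varphi(Z)-\varphi^*$, then*
$$J\ge\varphi^*+\Delta/2+\beta\mathcal R(P)/h-O_*(h^{-2}).$$
*Its degrees are at most $n/2$. Its labeled and core columns lie within $O_*(\sqrt\Delta+1/h)$ of $e_{\ell_c}$ and $\kappa_ae_a$, respectively.*

### 3.3 Approximation Algorithm

For a mesh $\xi>0$, divide $[0,\infty)$ into the level sets of $t\mapsto\lfloor\log_{1+\xi}(1+nt)\rfloor$. A *box* is a product of such intervals.

Given $A$ and $\hat q$, the *signature* of a code $z$ for column $j$ consists of $(\mathbf 1^\top z)z$ and $\|AD_{\hat q}^{-1/2}z\|^2$, followed by one slot for each class. If $j$ has label $c$, then slot $c$ contains $\|Az\|^2$ and $Az+m\mathbf 1$. All other slots are zero. Signatures are nonnegative and have $O(mk)$ coordinates. The signature of several columns is the sum of their signatures.

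**Algorithm 1.**

1. For each column $j$ and each box meeting $[0,1]^m$, compute a *candidate* in the intersection whose cost $\varphi_j$ is within $\delta/(8n)$ of the infimum there. Round the costs to the same accuracy.
2. Enumerate $A$ in a $\xi$-net of $\{AA^\top=I\}$, and $\hat q$ in a geometric grid of $[\epsilon_q,n]^m$ with ratio $1+\Theta(\xi)$.
3. For each pair $(A,\hat q)$, combine candidates along a balanced binary tree over the columns. At each internal node, form all pairs of entries of its children, and keep the cheapest combination in each box of signatures.
4. For each $Z$ kept at the root, evaluate $J$ at $q=\hat q$. Also evaluate it at $w+o$ clipped to $[\epsilon_q,n]^m$, for every $o\in\xi\mathbb Z^m$ with $\|o\|_\infty\le Cm$, where $C$ is a sufficiently large constant. Return the best triple found.

### 3.4 Complexity Analysis

Call an instance *clean* if it has the following properties:

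- $d=m$, each class has exactly one label, and all entries have $O(\log n)$ bits;
- the $k$-means and distance statements of Lemma 3(1) hold;
- every minimizer of (1) has degrees at most $n/2$.

**Theorem 1.** *Fix $\gamma\in(0,1]$, put $\delta=n^{-\gamma}$, and consider two tasks.*

*(a) Output a number within $\delta$ of $J^*$.*

*(b) Output a labeling that agrees with the labeling of some $\delta$-solution on at least $2n/3$ points.*

*Under ETH there are $c>0$ and $m_0$, depending only on $\gamma$, such that for all fixed $k\ge3$ and $m\ge\max\{4k,m_0\}$, neither task has a deterministic $O(n^{cmk})$-time algorithm on clean instances. If $m$ is part of the input, both tasks are NP-hard on clean instances with $k=3$.*

**Theorem 2.** *There is an absolute $c>0$ such that, for all $k\ge3$ and $m\ge\max\{4k,2000\}$, there are clean instances with arbitrarily large $n$ on which (1) has at least $n^{cmk}$ local minimizers with distinct projectors $A^\top A$.*

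**Theorem 3.** *Let $0<\delta\le1/2$. With a suitable mesh, Algorithm 1 returns a $\delta$-solution in time $(n/\delta)^{O(mk)}$. If some minimizer has degrees at most $n/2$, a coarser mesh gives a $\delta$-solution in time $n(m\log n/\delta)^{O(mk)}$. Both bounds omit a factor polynomial in $d$ and in the bit length of an input entry.*

On clean instances, Theorem 3 gives a global guarantee in time nearly linear in $n$. Under ETH, Theorem 1 excludes time $f(m,k)\,n^{O(1)}(1/\delta)^{o(mk)}$ on the same instances, for every function $f$. The best exponent of $1/\delta$ is therefore $\Theta(mk)$. All proofs are in the appendix.

## 4 Conclusion

Under ETH, learning the anchor graph jointly with the embedding raises the worst-case cost of a global guarantee from polynomial in $m$ to $(1/\delta)^{\Theta(mk)}$. Exact $k$-means landmarks and tight clusters do not remove this cost, and it applies to the output labels as well as to the objective value.

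The lower bound is asymptotic, with unoptimized constants, and concerns additive accuracy. It uses linearly dependent landmarks and does not cover $k=2$. It is consistent with the convergence theorem and the empirical performance reported in [1].

## Appendix A Proofs of Lemmas 1–3 and Theorems 1–3

The proofs use four auxiliary results, Lemmas 4–7, which are proved at the end. We also use the following consequence of ETH [13], as stated in [9, Theorem 3.1]: there is $c_0>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $O(2^{c_0\nu})$.

**Proof of Lemma 1.** Lemma 4 gives an $r\times s$ array of vertex sets, called bags. Number the proper 3-colorings of the subgraph induced by each bag with distinct integers in $\{1,\dots,N\}$. The number $0$ means *blank*. Put $K=16Np$ and $v_{ia}=KQ_{i,r+a}$. Impose the following tests.

- (i) Each $v_{ia}$ is $0$ or the number of a coloring of its bag.
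- (ii) For two cells in the same row or column, with values $v,v'$, the number $v+(N+1)v'$ encodes either two blanks or two colorings that agree on their common vertices.
- (iii) $8Q_{1\alpha}+v_{11}\in\{1,\dots,N\}$.
- (iv) $256\,Q_{\omega\omega}=1$.

Since $Q$ is symmetric, each tested expression has the form $(Qy)_b$.

Given any array $v\in\{0,\dots,N\}^{r\times s}$ and $t\in\{0,1/4\}$, let
$$Y_0=\big[\tfrac12I_r,\ \tfrac2Kv,\ te_1,\ \tfrac1{16}e_1\big].$$
Then $Y_0Y_0^\top\preceq(\frac14+\frac1{64}+\frac1{16}+\frac1{256})I\prec\frac12I$. Put $Y_1=(\frac12I-Y_0Y_0^\top)^{1/2}$ and $Y=[Y_0,Y_1,-Y_0,-Y_1]$. We have $YY^\top=I$ and $Y\mathbf 1=0$. Hence $Q=Y^\top Y$ lies in $\mathcal Q$, and
$$KQ_{i,r+a}=v_{ia},\qquad Q_{1\alpha}=t/2,\qquad Q_{\alpha\alpha}=t^2,\qquad Q_{\omega\omega}=1/256.\tag{2}$$
The blank array with $t=1/4$ passes all tests. So does the array of a proper coloring with $t=0$. This proves part (1).

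Now let $\operatorname{viol}(Q)\le\eta$, so that each test holds within $\sqrt\eta$. Test (iv) gives the bounds on $Q_{\omega\omega}$. Round each $v_{ia}$ to a value allowed by (i). Since $(N+3)\sqrt\eta<1$, the rounded values pass (ii) exactly. They are therefore all blank, or they are colorings that agree along rows and columns.

In the latter case they combine into a proper coloring of the graph, by Lemma 4. If the graph has none, then $|v_{11}|\le\sqrt\eta$, and (iii) gives $8Q_{1\alpha}\ge0.99$. Thus $Q_{\alpha\alpha}=\|Qe_\alpha\|^2\ge Q_{1\alpha}^2\ge1/70$. ∎

**Proof of Lemma 2.** *Step 1: absolute values.* For a test $(b,y,\Gamma)$, put $\Gamma_b=\Gamma$. For $b'\ne b$, let $\Gamma_{b'}$ consist of the multiples of $1/M$ in $[-\|y\|_1,\|y\|_1]$. Define
$$\tilde\Psi(Q)=\vartheta Q_{\alpha\alpha}+\sum_{\text{tests}}\sum_{b'=1}^p\operatorname{dist}\big((Qy)_{b'},\Gamma_{b'}\big)^2 .$$
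For a suitable integer $M\lesssim1$, we have $\Psi\le\tilde\Psi\le\Psi+\iota$ on $\mathcal Q$.

For a finite set $\Gamma=\{t_1<t_2<\cdots\}$, comparison of slopes gives
$$t^2-\operatorname{dist}(t,\Gamma)^2=\max_i(2t_it-t_i^2)=\text{affine}(t)+\sum_i(t_{i+1}-t_i)\Big|t-\frac{t_i+t_{i+1}}2\Big| .$$
For each test, the squares sum to $\|Qy\|^2=y^\top Qy$, which is linear in $Q$. Moreover, $(Qy)_b-\theta=(\bar Qy')_b$ for $y'=y-(\theta+\mathbf 1^\top y/p)\mathbf 1$. After absorbing the weights into the vectors, we obtain
$$\tilde\Psi(Q)=\psi(Q)-\sum_j|(\bar Qy_j)_{b_j}|,\tag{3}$$
with $\psi$ affine and $O_*(1)$ terms.

*Step 2: one probe for each term.* Choose $\tilde y_j\ge0$ with $F^\top\tilde y_j=y_j$ by placing $|(y_j)_b|$ on one landmark of the appropriate sign in each block $b$. Let $\mathbf 1_b$ be the indicator of block $b$, and set
$$\zeta_j=e_m+\sigma\mathbf 1_{b_j}+\sigma\tilde y_j .$$
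Here landmark $m$ is idle, and the integer $1/\sigma\lesssim1$ is large enough that these vectors are probes.

If a vector has at most two nonzero entries in a block, its fiber is constant on that block, because $f_b$ has three entries of each sign. It follows that $\mathcal F(\zeta_j)=\{\zeta_j+tf:|t|\le\sigma\}$, where $f=f_{b_j}$. Since $\mathbf 1^\top f=0$,
$$\mathcal E_P(\zeta_j+tf)=\mathcal E_P(\zeta_j)+t\,l_j(P)-t^2f^\top Pf,$$
$$l_j(P)=(\mathbf 1^\top\zeta_j)\operatorname{diag}(P)^\top f-2f^\top P\zeta_j .$$
The minimum over the fiber is $\mathcal E_P(\zeta_j)-\sigma^2f^\top Pf-\sigma|l_j(P)|$.

The diagonal of $P(Q)$ is constant on each block, and $f_b^\top P(Q)=e_b^\top\bar QF^\top$. Hence $l_j(P(Q))=-2\sigma(\bar Qy_j)_{b_j}$. By (3), the function
$$\hat\Psi(P)=\psi\big(\tfrac16F^\top PF-\tfrac1p\mathbf 1\mathbf 1^\top\big)-\frac1{2\sigma}\sum_j|l_j(P)|$$
satisfies $\hat\Psi(P(Q))=\tilde\Psi(Q)$. It has a Lipschitz constant $C_1\lesssim1$. For every rank-$k$ projector $P$,
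$$\sum_j\min_{\mathcal F(\zeta_j)}\mathcal E_P=2\sigma^2\hat\Psi(P)+\langle P,M_0\rangle+c_1,\tag{4}$$
where $c_1$ is a constant and $M_0$ is symmetric with $M_0\mathbf 1=0$.

*Step 3: the background graph.* Let $P_1=P(0)$ and $P_2=\mathbf 1\mathbf 1^\top/m+P_V+FF^\top/6$. The matrices $P(Q)$ with $Q\in\mathcal Q$ are exactly the rank-$k$ projectors between $P_1$ and $P_2$. Put
$$\pi(P)=\|(I-P)P_1\|^2+\|P(I-P_2)\|^2=\langle P,2I-P_1-P_2\rangle-r .$$
Let $H=I-\mathbf 1\mathbf 1^\top/m$ and $\Lambda=\lceil2(C_1+1)^2/\iota\rceil$. Define
$$L=-M_0+2\sigma^2\Lambda(2I-P_1-P_2)+\tau H,\qquad \rho=\frac{c_1+2\sigma^2\Lambda r+\tau(k-1)}{\epsilon}.$$
Choose an integer $\tau\lesssim1$ so large that $\rho\ge0$ and the off-diagonal entries of $L$ are nonpositive. Since $L\mathbf 1=0$, the matrix $L+\rho S$ is a graph Laplacian with nonnegative weights $O_*(1)$.

A probe $e_a+te_{a'}$ with $a\ne a'$ and $0<t\le1/20$ has a one-point fiber. Its energy is that of an edge $aa'$ of weight $t$. We may therefore add $O_*(1)$ such probes with total energy $\langle P,L+\rho S\rangle$. Only a bounded number of different denominators have been introduced, so all probes have a common denominator $O_*(1)$.

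Combining these probes with (4) gives the exact identity
$$(\langle P,S\rangle+\epsilon)\,\Phi(P)=\hat\Psi(P)+\Lambda\pi(P)+\frac{\tau}{2\sigma^2}\big(\langle P,H\rangle-k+1\big).$$
The last two terms are nonnegative and vanish at $P(Q)$. This proves part (1).

For any $P$, Lemma 5 gives $Q$ such that $t=\|P-P(Q)\|$ satisfies $t^2\le8\pi(P)$. The right side of the identity is then at least
$$\Psi(Q)-C_1t+\Lambda t^2/8\ \ge\ \Psi(Q)+t-\iota .$$
This proves part (2). ∎

**Proof of Lemma 3.** *The landmarks.* There are $O_*(g)$ points other than core points. This gives the bounds on $n$ and shows that core points lie within $O_*(1/h)$ of their landmarks. The other points lie within $R(1/20+\mu\sqrt m)\le R/10$ of theirs. Distinct landmarks have squared distance at least $R^2(2-4/6)>R^2$.

The $k$-means cost of the landmarks is $O_*(g)$. If the ball of radius $R/4$ about some landmark contains no center, the cost is at least $gh(0.15R)^2$, which is larger for large $h$. An optimal solution thus has exactly one center in each of these disjoint balls. Every point is nearest to the center in its own ball. Each center is therefore the mean of its assigned points, which is the landmark. This proves part (1).

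*The optimal codes.* Since $G\mathbf 1=\mathbf 1$ and $\lambda_Z=R^2\mu$, the cost of a code $z$ for $x(\zeta)$ is $\frac{R^2}2\|G(z-\zeta)\|^2$ plus a constant. Its minimizers form $\mathcal F(\zeta)$.

For a core point at landmark $a$, the gradient of the cost at $te_a$ is
$$R^2\big((t-1)Ge_a+\mu\mathbf 1\big)+O_*(1/h).$$
Its $a$-th entry vanishes at some $t=\kappa_a+O_*(1/h)\in(0,1)$. Its other entries are then positive, because $|G_{a'a}|\le G_{aa}/5$. Thus $te_a$ is a minimizer, and its fiber is a single point.

Every column now has an explicit minimizer $\zeta_j$, so $\varphi^*$ can be computed in polynomial time. First-order optimality gives $\varphi_j(z)-\varphi_j(\zeta_j)\ge\frac{R^2}2\|G(z-\zeta_j)\|^2$. By Lemma 7, for every feasible $Z$ there is $Z'$ with columns in these fibers and
$$\|Z-Z'\|^2\le14\Delta .$$

*The objective.* Suppose that $J\le\varphi^*+1$. Lemma 6 gives $\Delta\lesssim1$ and $\|q-w\|\lesssim1$. Put $W=ZZ^\top$ and $W'=Z'Z'^\top$. Then
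$$W'=ghI+O_*(g),\qquad \|W-W'\|\lesssim\sqrt{gh}\le g/h .$$
Hence $w_a$ and $q_a$ both equal $gh(1+O_*(1/h))$, which lies in $[1,n/2]$ for large $h$. Also, $D_q-W=\operatorname{Lap}(W')+O_*(g/h)$.

Core and labeled columns contribute nothing to $\operatorname{Lap}(W')$, so its norm is $O_*(g)$. With one label per class, $\phi_{\mathcal M}=0$ and $\phi_{\mathcal C}=\langle P,S\rangle+O_*(\sqrt\Delta)$. The numerator in (1) is $\langle P,D_q^{-1/2}(D_q-W)D_q^{-1/2}\rangle$. The fraction in (1) therefore equals
$$\frac{\langle P,\operatorname{Lap}(W')\rangle}{gh(\langle P,S\rangle+\epsilon)}+O_*\big(\sqrt\Delta/h+h^{-2}\big).\tag{5}$$
The first term is at least $\mathcal R(P)/h$. Since $O_*(\sqrt\Delta/h)\le\Delta/2+O_*(h^{-2})$, part (3) follows.

For part (2), choose in each fiber a code of least energy, and set $q=w$. This triple is feasible. The calculation leading to (5) applies with $\Delta=0$, and its first term equals $\mathcal R(P)/h$. ∎

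**Proof of Theorem 1.** Start with a graph and the system of Lemma 1. Apply Lemma 2 with
$$C_\epsilon=3+\epsilon+1/\epsilon,\qquad \vartheta=\eta/(2C_\epsilon),\qquad \iota=10^{-4}\vartheta/C_\epsilon .$$
Build the data with $g=h^{\lceil3/\gamma\rceil}$, so that $\delta\le h^{-2}$. Put
$$J_0=\varphi^*+\beta\rho/h,\qquad \chi=2\beta\sigma^2\iota/h .$$
Choose $h\lesssim1$ so large that $h^{-2}$ and the terms $O_*(h^{-2})$ of Lemma 3 are at most $\chi/4$. Below we enlarge $h$ a bounded number of times, keeping $h\lesssim1$. Lemma 3 gives
$$\min_{Z,q}J(A,Z,q)\le J_0+\chi\big(\Phi(P)/\iota+\tfrac14\big),\tag{6}$$
$$J\ge J_0+\Delta/2+\chi\big(\Phi(P)/\iota-\tfrac14\big)\quad\text{whenever }J\le\varphi^*+1.\tag{7}$$
Since $\mathcal R\lesssim1$, every $\delta$-solution has $J\le\varphi^*+1$ for large $h$. In particular, the instance is clean.

Let $\Phi^*$ and $\Psi^*$ be the minima of $\Phi$ and $\Psi$. By (6) and (7),
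$$|J^*-J_0-\chi\Phi^*/\iota|\le\chi/4,\tag{8}$$
and every $\delta$-solution satisfies $\Phi(P)\le\Phi^*+\iota$ and $\Delta\le2\chi\lesssim1/h$.

For any $P$ with $\Phi(P)\le\Phi^*+\iota$, the two parts of Lemma 2 give $Q$ with
$$\Psi(Q)+\|P-P(Q)\|\le C_\epsilon(\Psi^*+\iota)\le\eta .\tag{9}$$
The last step uses $\Psi^*\le\vartheta$, from Lemma 1(1). Thus Lemma 1(2) applies to $Q$. If the graph is 3-colorable, then $\Psi^*=0$, and (9) gives $Q_{\alpha\alpha}\le10^{-4}$. Otherwise $Q_{\alpha\alpha}\ge1/70$.

*Task (a).* If the graph is 3-colorable, then $\Phi^*\le\iota/\epsilon$. If it is not, then $\Phi^*>\iota/\epsilon+2\iota$. Indeed, the opposite inequality and Lemma 2(2), applied to a minimizer of $\Phi$, would give
$$\vartheta/70\le\Psi(Q)\le2C_\epsilon\iota=2\cdot10^{-4}\vartheta .$$
By (8), comparing an estimate of $J^*$ with $J_0+\chi(1/\epsilon+1)$ decides 3-colorability.

*Task (b).* For an idle landmark $a$, let $d_c=(e_a-e_{\ell_c})^\top P(Q)(e_a-e_{\ell_c})$. Then
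$$d_1=\tfrac16(1/p+Q_{\alpha\alpha}),\qquad d_2=d_3=\tfrac16(1/p+Q_{\omega\omega}),\qquad d_c\ge\tfrac12\quad(c\ge4).$$
In the colorable case, $d_1$ is smaller than every other $d_c$ by at least $6\cdot10^{-4}$. In the other case, it exceeds $d_2$ by at least this amount.

Consider a core point of $a$ in a $\delta$-solution. Its squared embedded distance to the labeled point of class $c$ differs from $d_c$ by at most $3\mu+2\eta+O_*(h^{-1/2})$, by (9) and Lemma 3(3). This is below $10^{-4}$ for large $h$, since $\mu\le1/40000$ and $\eta<10^{-9}$.

So all core points of idle landmarks receive label 1 in the colorable case, and none does in the other case. These points number at least $0.7\,mgh>2n/3$. A labeling with at most $n/3$ disagreements therefore decides 3-colorability by a majority vote among them.

*Running time.* For fixed $m,k$ and a $\nu$-vertex graph of maximum degree four, we have $|E|\le2\nu$ and $rs\ge10^{-6}mk$. Hence $n=O(2^{C_2\nu/(\gamma mk)})$ for an absolute constant $C_2$. The construction takes time $(n\nu)^{O(1)}$, with an absolute exponent. An $O(n^{cmk})$ algorithm for either task would decide 3-colorability in time
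$$O\big(2^{C_2c\nu/\gamma}+\nu^{O(1)}2^{O(\nu/(\gamma mk))}\big).$$
For small $c$ and large $m_0$ this is $O(2^{c_0\nu})$, contradicting ETH.

For NP-hardness, take $k=3$ and $m=1000\max\{2,|E|\}$. Then $N=3^6$, and the construction takes polynomial time. ∎

**Proof of Theorem 2.** For a large integer $N$, put $K=16Np$ and use only the tests $KQ_{i,r+a}\in\{0,\dots,N\}$. Take $\vartheta=0$, $\iota=(100K)^{-2}/C_\epsilon$ and $g=h^3$. Choose $h$ with $N\le h\lesssim1$ so that (6) and (7) hold and
$$J_1:=J_0+\chi(1/\epsilon+1/4)\le\varphi^*+1 .$$

On the compact set $\{J\le J_1\}$, inequality (7) gives $\Phi(P)\le\iota/\epsilon+\iota$. Lemma 2(2) then gives $Q$ with $\operatorname{viol}(Q)+\|P-P(Q)\|\le(100K)^{-2}$. Consequently, the continuous functions
$$K\big(f_i^\top Pf_{r+a}/6-1/p\big),\qquad 1\le i\le r,\quad1\le a\le s,$$
stay within $1/4$ of $\{0,\dots,N\}$ on this set. Their rounded values split it into disjoint compact pieces. By (2), Lemma 2(1) and (6), all $(N+1)^{rs}$ pieces are nonempty.

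A minimizer of $J$ on one piece is a local minimizer of (1). Indeed, a small neighborhood of it misses the other pieces, and $J>J_1$ outside the pieces. Different pieces have different projectors. Finally, $n\le N^{C_3}$ for large $N$ and an absolute $C_3$, while $rs\ge10^{-6}mk$. ∎

**Proof of Theorem 3.** In this proof, $\lesssim$ and $O_*$ hide only factors $Cm^{O(1)}$. Put $\xi'=\xi\log n$. Let $(A^*,Z^*,q^*)$ be a minimizer, and suppose first that its degrees $w^*$ are at most $n/2$.

Replacing $q^*$ by $\max\{w^*,\epsilon_q\}$ gives a value at most $\varphi(Z^*)+O(m)$. Lemma 6 therefore yields $\|q^*-w^*\|=O(\sqrt m)$. In particular, $w_a^*+1\lesssim q_a^*$ and $\|D_{q^*}^{-1/2}Z^*\|\lesssim1$.

*Candidates.* Replace each column of $Z^*$ by the candidate in its box, obtaining $Z^\circ$. Entrywise, $|Z^\circ-Z^*|\le\xi(Z^*+1/n)$. It follows that
$$|w_a^\circ-w_a^*|\lesssim\xi q_a^*,\qquad \|D_{q^*}^{-1/2}(Z^\circ-Z^*)\|\lesssim\xi,\qquad \|z_j^\circ-z_j^*\|\lesssim\xi .\tag{10}$$
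Consider an enumerated pair with $\|A-A^*\|\le\xi$ and $|\hat q_a-q^*_a|\lesssim\xi q_a^*$.

*Trimming.* We claim that a node of height $i$ with $n'$ leaves keeps an entry with two properties. Its rounded cost is at most that of $Z^\circ$ on these leaves. Each of its signature coordinates $t$ satisfies
$$(1+\xi)^{-i}\le\frac{t+n'/n}{t^\circ+n'/n}\le(1+\xi)^i,$$
where $t^\circ$ is the corresponding coordinate for $Z^\circ$.

The claim holds at the leaves. The quantities $t+n'/n$ add when two children are combined. Replacing an entry by a cheaper one in the same box changes them by a factor of at most $1+\xi$. The claim follows by induction, and some $Z$ at the root has
$$|t-t^\circ|\lesssim\xi'(t^\circ+1)\tag{11}$$
in every coordinate, provided $\xi'\le1$.

*The degree penalty.* Choose $o$ nearest to $q^*-w^*$. By (10) and (11), $|w_a+o_a-q_a^*|\lesssim\xi'q_a^*$. We take $\xi'$ small enough that this error is at most $q_a^*/2$.

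Clipping from below then requires $q_a^*\le2\epsilon_q$. Clipping from above requires $n<\frac32(n/2+O(\sqrt m))$. In both cases $q_a^*\lesssim1$, so clipping moves a coordinate by $O_*(\xi')$. The resulting $q$ satisfies
$$|q_a-q_a^*|\lesssim\xi'q_a^*,\qquad \|(q-w)-(q^*-w^*)\|\lesssim\xi' .$$
Thus the penalty changes by $O_*(\xi')$.

*The fraction.* Lemma 6 gives $\|D_q^{-1/2}Z\|\lesssim1$. Together with (10) and (11), this shows that consecutive members of the list
$$\|AD_q^{-1/2}Z\|^2,\quad\|AD_{\hat q}^{-1/2}Z\|^2,\quad\|AD_{\hat q}^{-1/2}Z^\circ\|^2,\quad\|A^*D_{q^*}^{-1/2}Z^*\|^2$$
differ by $O_*(\xi')$.

Let $\bar a_c$ and $\bar s_c$ be the means of $Az_j$ and $\|Az_j\|^2$ over the labeled points of class $c$. By (10) and (11), they are within $O_*(\xi')$ of their values at the minimizer. Both $\phi_{\mathcal M}$ and $\phi_{\mathcal C}$ are fixed convex combinations of the numbers $\frac12(\bar s_c+\bar s_{c'})-\langle\bar a_c,\bar a_{c'}\rangle$. The denominator in (1) is at least $\epsilon$, so the fraction also changes by $O_*(\xi')$.

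The candidate errors and the rounding of costs lose at most $\delta/2$ in total. The output therefore has $J\le J^*+\delta/2+O_*(\xi')$, and $\xi=\delta/(Cm^C\log n)$ suffices for a large constant $C$.

*Arbitrary degrees.* Without the degree assumption, use $q=\hat q$. The trimming argument is unchanged. All signature coordinates are $n^{O(1)}$, and those of $Z$ are within $\xi n^{O(1)}$ of their values at the minimizer. As a function of the signature and $q$, the quantity $J-\varphi$ has Lipschitz constant $n^{O(1)}$. Hence $\xi=\delta/(Cn^C)$ suffices.

*Running time.* Every $A$ consists of the first $k$ rows of a product of $k$ Householder reflections. Putting the reflection vectors on a rational grid gives an exactly feasible net of size $(m/\xi)^{O(mk)}$. Each coordinate of a code or signature meets $O(\xi^{-1}\log n)$ intervals, and the tree has $O(n)$ nodes.

Candidates are found by convex quadratic programming, which takes polynomial time [14]. We place them on one sufficiently fine dyadic grid and take the entries of $\hat q$ to be squares of rationals, so bit lengths stay controlled. The total time is $n(m\log n/\xi)^{O(mk)}$, up to the omitted factor. The two choices of $\xi$ give the two bounds. ∎

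**Lemma 4.** *Let a graph have edge set $E\ne\emptyset$, and put $B=\lceil|E|/(rs)\rceil$. In polynomial time one can give each cell of an $r\times s$ array a bag of at most $6B$ vertices, so that every edge lies in a bag and the cells containing any given vertex are connected by moves within rows and columns.*

*Proof.* Assign at most $B$ edges to each cell and put their endpoints in its bag. For each vertex, order its incident edges. For each consecutive pair, create a request from the cell of the first edge to the cell of the second.

Every cell is the source of at most $2B$ requests and the target of at most $2B$. The bipartite multigraph joining source rows to target rows thus has maximum degree at most $2Bs$. By König's theorem it has a proper edge coloring with $2Bs$ colors, computable in polynomial time. Allot $2B$ colors to each column.

If a request from $(i,a)$ to $(i',a')$ has a color allotted to column $c$, add its vertex to the bags $(i,c)$ and $(i',c)$. This connects its source to its target. Each bag gains at most $4B$ vertices. ∎

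**Lemma 5.** *Let $P_1\preceq P_2$ be projectors with $\operatorname{rank}P_1\le k\le\operatorname{rank}P_2$. For every rank-$k$ projector $P$ there is a rank-$k$ projector $\hat P$ with $P_1\preceq\hat P\preceq P_2$ and*
$$\|P-\hat P\|^2\le8\big(\|(I-P)P_1\|^2+\|P(I-P_2)\|^2\big).$$

*Proof.* Put $P_3=P_2-P_1$, $P'=P_1+P_3PP_3$ and $Y=P-P'$. The matrix $Y$ is symmetric and $P_3YP_3=0$. Therefore
$$\|Y\|^2\le2\|Y(I-P_3)\|^2=2\|(I-P)P_1\|^2+2\|P(I-P_2)\|^2 .$$
The eigenvalues of $P_3PP_3$ lie in $[0,1]$. A projector $\hat P$ onto $k$ leading eigenvectors of $P'$ can thus be chosen between $P_1$ and $P_2$. It is a nearest rank-$k$ projector to $P'$, so $\|P-\hat P\|\le2\|Y\|$. ∎

**Lemma 6.** *Every feasible triple satisfies*
$$\|D_q^{-1/2}Z\|^2\le m+\frac{\sqrt m}{\epsilon_q}\|q-w\|,\qquad J\ge\varphi(Z)+\frac{\lambda_0}4\|q-w\|^2-O(m).$$

*Proof.* Since $Z\ge0$, we have $(ZZ^\top)_{aa}\le w_a$. Hence $\|D_q^{-1/2}Z\|^2\le\sum_aw_a/q_a$, which gives the first bound. The fraction in (1) is at least $-\|D_q^{-1/2}Z\|^2/\epsilon$. Half of the quadratic penalty absorbs the resulting linear term in $\|q-w\|$, at a cost $O(m)$. ∎

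**Lemma 7.** *For $z,\zeta\in[0,1]^m$, we have $\operatorname{dist}(z,\mathcal F(\zeta))^2\le7\|G(z-\zeta)\|^2$.*

*Proof.* Outside the blocks $G$ is the identity, so it suffices to treat one block. There, write $z=\zeta+tf+y$ with $y\perp f$. Let $t'$ be the number nearest to $t$ for which $\zeta+t'f\in[0,1]^6$.

If $t'\neq t$, some coordinate of $\zeta+tf$ lies outside $[0,1]$ by $|t-t'|$. Since $z$ is feasible, $|t-t'|\le\|y\|$. Hence $\|z-\zeta-t'f\|^2=6(t-t')^2+\|y\|^2\le7\|y\|^2$. ∎
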